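# The Price of Tractability in Distributionally Robust Control of Jump Linear Systems: a Nearly Linear Loss in the Ambiguity Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stabilization of $n$-dimensional stochastic jump linear systems whose mode distribution lies in an $\ell_1$-ball. Schuurmans, Sopasakis and Patrinos approximate the corresponding quadratic Lyapunov condition by a linear matrix inequality (LMI) of polynomial size. We prove that their LMI loses a factor of exactly $n$ in the radius of the ball in the worst case. With their confidence radius, this costs a factor $n^2$ in sample size in the high-confidence limit. We then show that little can be recovered. For fixed $\delta>0$, every safe LMI reformulation with system-independent coefficients that loses at most a factor $n^{1-\delta}$ has size at least $\exp(2^{\Omega(\sqrt{\log n})})$, even with at most $n$ equally likely modes. This bound needs no complexity-theoretic assumption. It uses a recent preprint's lower bound on the positive semidefinite rank of matching matrices.

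## I. Introduction

### A. Background and motivation

In the learning-based design of [1], observed modes determine an $\ell_1$-ball that contains their unknown distribution with high confidence. A feedback gain is accepted if one quadratic Lyapunov function decreases in expectation throughout this ball. The ball may have exponentially many vertices, so the condition is replaced by a smaller, sufficient LMI. The experiments in [1] revealed no system for which this replacement destroys feasibility. Any loss in radius has to be paid for with data, so we ask how large the loss can be and whether another LMI avoids it.

The classical result of this kind is the matrix cube theorem [2], whose sharpness is studied in [3]. For symmetric polytopes, scaling factors linear in the matrix size are available [4]. These results concern one relaxation of a homothetically scaled set. Our ambiguity sets are truncated by the simplex, and in general they are neither symmetric nor homothetic.

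Lower bounds against all LMIs of a given size originate in combinatorial optimization [5], where exponential and nearly exponential bounds were recently obtained [6]–[8]. For approximations of the semidefinite cone, bounds are known when the blocks are small [9]. We know of no earlier bound on the radius lost by arbitrary LMIs for the $\ell_1$-ambiguous Lyapunov condition.

Our proof converts the matching bound of [8] into a nearly linear gap. It borrows two ideas from hardness of approximation: using expanders and dispersers to leave few candidate solutions [10], and composing a sparse linear system with itself [11].

### B. Main contributions

Firstly, we determine the worst-case loss of the LMI of [1]. It equals $n$ for every dimension $n\ge2$ and radius $r\in(0,2)$ (Theorems III.1 and III.2).

Secondly, we prove that no system-independent reformulation of polynomial, or even quasi-polynomial, size reduces the loss to $n^{1-\delta}$ (Theorem IV.1). The block structure and auxiliary variables are unrestricted. Section V translates both results into sample sizes.

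### C. Notation

We write $\mathbb S^n$ for the real symmetric matrices, $\Delta_k$ for the probability simplex and $e_i$ for the standard unit vectors. The *weight* of a linear combination is the $\ell_1$-norm of its coefficients.

The positive semidefinite rank $\operatorname{rk}_{\rm psd}G$ of a nonnegative matrix is the least $s$ such that $G_{ij}=\operatorname{tr}(X_iY_j)$ with $X_i,Y_j\succeq0$ of order $s$. It is subadditive, submultiplicative under entrywise products and invariant under positive row scaling. The psd rank of an entrywise square is at most the ordinary rank of the matrix being squared [12].

## II. Problem statement

### A. The exact condition and its approximation

Consider $x_{t+1}=A_{w_t}x_t+B_{w_t}u_t$, with $x_t\in\mathbb R^n$ and i.i.d. modes $w_t$ taking $k$ values. Fix $Q,R\succ0$. For a gain $K$ and a matrix $P\succ0$, put
$$D_i(K,P)=P-Q-K^\top RK-(A_i+B_iK)^\top P(A_i+B_iK).$$
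Given $\hat p\in\Delta_k$, define
$$\mathcal A_r=\{\mu\in\Delta_k:\|\mu-\hat p\|_1\le r\},\qquad \mathcal K_r=\Big\{D\in(\mathbb S^n)^k:\sum_i\mu_iD_i\succeq0\ \ \forall\mu\in\mathcal A_r\Big\}.$$
The *exact condition* [1, (14)] is $D(K,P)\in\mathcal K_r$. It implies mean-square stability for every distribution in $\mathcal A_r$.

The approximation [1, (20)] is $D(K,P)\in\mathcal L_r$. Here $D\in\mathcal L_r$ means that there are $H_1,\dots,H_k\in\mathbb S^n$ with
$$D_i+H_i-\bar H\pm rH_j\succeq0\quad\text{for all }i,j,\qquad \bar H=\sum_l\hat p_lH_l.\tag{1}$$
Equivalently, $D_i+H_i\succeq\sum_lq_lH_l$ for every $i$ and every $q\in\mathbb R^k$ with $\|q-\hat p\|_1\le r$. Both conditions are therefore inherited by any ball contained in the given one.

### B. Safe reformulations

**Definition II.1.** A *reformulation of size $s$* is an affine image $\mathcal C\subseteq(\mathbb S^n)^k$ of a set $\{y:F(y)\succeq0\}$, where $F$ is affine with values in $\mathbb S^s$. It is *safe at radius $r$* if $\mathcal C\subseteq\mathcal K_r$. A set $\mathcal C$ is *feasible* for a system if $D(K,P)\in\mathcal C$ for some $K$ and $P\succ0$.

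**Remark II.2.** The cone $\mathcal L_r$ is safe at radius $r$ and has size $2k^2n$. Vertex enumeration and matrix sum-of-squares certificates in $\mu$ also fit the definition. A reformulation may depend arbitrarily on $n,k,\hat p$ and $r$, but the system enters only through $D$. Some such restriction is necessary, since a reformulation built for one system could simply store a solution.

## III. Tightness of the quadratic multiplier LMI

### A. An upper bound

**Theorem III.1.** For all $n,k,\hat p$ and $r>0$, we have $\mathcal K_r\subseteq\mathcal L_{r/n}$.

*Proof.* Put $\varrho=r/n$. The arrays $(H_i-\bar H\mp\varrho H_j)_{i,j,\pm}$ form a subspace. It meets the product of semidefinite cones only at zero, because averaging over $i$ with weights $\hat p_i$ gives $\pm H_j\succeq0$. Its sum with that cone is therefore closed.

Suppose $D\in\mathcal K_r\setminus\mathcal L_\varrho$. Separation gives matrices $X_{ij\pm}\succeq0$ whose sums
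$$Y_i=\sum_{j,\pm}X_{ij\pm},\qquad Y_j^\pm=\sum_iX_{ij\pm},\qquad X=\sum_iY_i$$
satisfy
$$Y_i=\hat p_iX+\varrho(Y_i^+-Y_i^-),\qquad\sum_i\operatorname{tr}(Y_iD_i)<0.\tag{2}$$
Summing the equalities gives $\sum_iY_i^-=X/2$. Let $\tau_i=\operatorname{tr}(X^\dagger Y_i^-)$, where $X^\dagger$ is the pseudoinverse. Then $Y_i^-\preceq\tau_iX$ and $\sum_i\tau_i\le n/2$.

Set $z_i=\max\{\hat p_i-\varrho\tau_i,0\}$ and $\eta=1-\sum_iz_i\in[0,r/2]$. The matrices $Y_i-z_iX$ are positive semidefinite and sum to $\eta X$. If $\eta=0$, then $Y_i=\hat p_iX$, which contradicts (2). Otherwise $z+\eta e_i\in\mathcal A_r$ for every $i$, so
$$\sum_i\operatorname{tr}(Y_iD_i)=\frac1\eta\sum_i\operatorname{tr}\Big[(Y_i-z_iX)\Big(\eta D_i+\sum_lz_lD_l\Big)\Big]\ge0.$$
This again contradicts (2). ∎

### B. A matching example

In the following system each mode actuates at most one direction. A similar threshold $1/n$ occurs in robust subspace recovery [13].

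**Theorem III.2.** Let $n\ge2$, $r\in(0,2)$ and $r'>r/n$. There are a system and a center $\hat p$ for which $\mathcal K_r$ is feasible and $\mathcal L_{r'}$ is not.

*Proof.* Take an integer $T$ so large that $\pi=rT/(2T-2)$ satisfies $\pi\le1$ and $\varrho:=2\pi/n\le r'$. Let $b_1,\dots,b_{Tn}$ be the vectors of $T$ generic orthonormal bases, so that any $n$ of them are independent. Put $b_0=0$, and define
$$A_i=\lambda I,\quad B_i=b_ib_i^\top\quad(0\le i\le Tn),\qquad\hat p_0=1-\pi,\quad\hat p_i=\frac{\pi}{Tn}\quad(i\ge1).\tag{3}$$

*Exact feasibility.* A distribution supported on fewer than $n$ of the nonzero vectors, and possibly on mode $0$, has distance greater than $2\pi(1-1/T)=r$ from $\hat p$. Hence $\sum_i\mu_ib_ib_i^\top\succ0$ on the compact set $\mathcal A_r$. For $K=-\lambda I$,
$$\sum_i\mu_i(A_i+B_iK)^\top(A_i+B_iK)=\lambda^2\Big(I-\sum_i\mu_ib_ib_i^\top\Big).$$
Fix $\lambda>1$ so that this is $\prec I$ throughout $\mathcal A_r$. A large multiple of $I$ then serves as $P$.

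*Infeasibility of (1).* Suppose $K,P,H$ satisfy (1) at radius $\varrho$. Put $x_i=P^{-1}b_i$ for $i\ge1$, and write $l\sim i$ for distinct members of the same basis. If $l\sim i$ or $l=0$, then $x_i^\top PB_l=0$, and hence $x_i^\top D_lx_i<0$. For these pairs,
$$x_i^\top(H_l-\bar H\pm\varrho H_j)x_i>0\quad\text{for all }j.\tag{4}$$
Let $h_0,h_1,h_2$ be the averages of $x_i^\top H_lx_i$ over the pairs with $l=0$, $l=i$ and $l\sim i$, respectively. The sum of $x_ix_i^\top$ over any one basis is $P^{-2}$. The average of $x_i^\top\bar Hx_i$ is therefore
$$\bar h=(1-\pi)h_0+\pi h_2+\tfrac\pi n(h_1-h_2).$$
Now average (4) over uniform $i$. Take $l=0$ with probability $1-\pi$, and uniform $l\sim i$ otherwise. As last term take $+\varrho H_i$ with probability $1/2$, and $-\varrho H_j$ with uniform $j\sim i$ otherwise. This gives the contradiction
$$0<(1-\pi)h_0+\pi h_2-\bar h+\tfrac\varrho2(h_1-h_2)=0.\qquad∎$$

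## IV. A lower bound for all reformulations

**Theorem IV.1.** Fix $r\in(0,2)$ and $\delta\in(0,1)$. There is $c_0>0$ with the following property. For every sufficiently large $n$, there are $k\le n$ and a finite family of $n$-dimensional systems with $k$ modes such that, for uniform $\hat p$:

1. $\mathcal K_r$ is feasible for every member of the family.
2. Every reformulation that is safe at radius $r/n^{1-\delta}$ and feasible for every member has size at least $\exp(2^{c_0\sqrt{\log n}})$.

The systems will be indexed by the odd vertex sets of a complete graph. Each perfect matching will supply a state and a distribution very close to $\hat p$. Evaluating the Lyapunov decrease on these pairs produces a matrix of large psd rank.

### A. Rank bounds and expanders

We use three results from the literature.

**(F1) Factorization** ([14]; see also [7, Thm. 2.4]). If finitely many points $D^U$ belong to a reformulation of size $s$, and finitely many linear functionals $f_a$ are nonnegative on it, then $\operatorname{rk}_{\rm psd}[f_a(D^U)]\le s+1$.

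**(F2) Matching matrices** [8]. Let $U$ range over the odd vertex sets of the complete graph on an even number $v$ of vertices, and let $\partial U$ be the cut of $U$. Let $a$ range over the incidence vectors of perfect matchings, and put $G(U,a)=\sum_{e\in\partial U}a_e$. Then $\operatorname{rk}_{\rm psd}(G-\frac12)\ge2^{\Omega(v)}$. Operations on $G$ are entrywise throughout.

**(F3) Expanders** [15, Thm. 3.3]. Let $E$ be irreducible of degree $\ell$ over $\mathbb F_m$. Join each polynomial $f$ of degree less than $\ell$ to the points
$$\big(t,\ f(t),\ (f^h\bmod E)(t),\ \dots,\ (f^{h^{c-1}}\bmod E)(t)\big),\qquad t\in\mathbb F_m.$$
Every set $X$ of at most $h^c$ polynomials has at least $(m-(\ell-1)(h-1)c)|X|$ neighbors.

We need (F2) with a much smaller shift.

**Lemma IV.2.** For $0<\tau\le\frac12$,
$$\operatorname{rk}_{\rm psd}(G-\tfrac12)\le v^{O(\sqrt v\log(v/\tau))}\operatorname{rk}_{\rm psd}(G-\tau).$$

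*Proof.* See the Appendix. ∎

### B. Identities that survive deletions

Fix an integer $c\ge5$. For a large integer $d$, put
$$\ell=2^d,\qquad L=\ell^{c^2},\qquad m=\ell^{c+2},\qquad q=m^c.$$
Apply (F3) with $h=\ell^c$ to polynomials with binary coefficients. Since $h$ and $m$ are powers of two, we obtain *additive* maps $h_1,\dots,h_m:\mathbb F_2^\ell\to\mathbb F_m^c$. The expansion factor is at least one, so
$$\text{any }L\text{ distinct strings }a\text{ give at least }L\text{ distinct pairs }(t,h_t(a)).\tag{5}$$
Set $h_0=0$. For $\omega$ in the field $\mathbb F$ with $\ell L^2$ elements, let $\varphi_\omega(a)=\sum_{i=1}^\ell a_i\omega^i$.

The dyadic intervals $u\subseteq\{1,\dots,\ell\}$ form a binary tree of height $d$. Let $a_u$ be $a$ with the bits outside $u$ set to zero. We define three families of real-valued functions on $\{0,1\}^\ell$.

- A *cell* at $u$ is the indicator of $\{h_t(a_u)=\beta\}$, where $t\ge1$.
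- An *atom* at $u$ is the indicator of $\{\varphi_\omega(a_u)=y,\ h_t(a_u)=\beta\}$, where $t\ge0$. It is *pure* if $t=0$.
- A *monomial* at $u$ is either an atom at $u$, or the product of a monomial at one child of $u$ and an atom at the other.

All families are indexed by their parameters, with repetitions retained. There are $\kappa=(2\ell-1)mq$ cells in total, and every string lies in exactly a fraction $1/q$ of them. Each node has $M=|\mathbb F|^2(m+1)q$ atoms, including the constant $1$. The root has at most $(3M)^{d+1}$ monomials, and the number of them equal to one at $a$ does not depend on $a$. Moreover,
$$\kappa\le\ell^{c^2+4c},\qquad \ell^2L^4\le M\le\tfrac13\ell^{6c^2}.\tag{6}$$

We record three properties.

**(a)** By additivity, an atom at an internal node is a sum of at most $M$ products of two atoms, one at each child. The same holds for a cell at that node multiplied by one pure atom at each child.

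**(b)** Let $X$ be a set of at most $L^2$ strings supported in $u$, and let $b\in X$. Some pure atom at $u$ equals one at $b$ and zero on $X\setminus\{b\}$. Indeed, each other string has the same value of $\varphi_\omega$ as $b$ for at most $\ell$ choices of $\omega$.

**(c)** A root atom multiplied by a bit $a_i$ is a sum of at most $M^d$ root monomials. To see this, apply (a) along the path to leaf $i$. At that leaf, an atom times $a_i$ is either zero or the atom $a_i$.

Let $v$ be the largest even integer with $v^2\le\ell$. Identify the edges of the complete graph on $v$ vertices with the first bits, and pad matchings with zeros. The *constraints* of an odd set $U$ are the functions $a_e$ for $e\in\partial U$, and $\sum_{e\ni z}a_e-1$ for each vertex $z$. They are integer-valued. They have no common zero, because every perfect matching crosses $\partial U$.

**Lemma IV.3.** Let $U$ be odd and let $S$ be a set of fewer than $L$ cells. Every root monomial is a linear combination, of weight at most $\Gamma:=M^{3d+1}$, of functions $\chi g$ and $Cg$. Here $\chi$ is a cell outside $S$, $C$ is a constraint of $U$, and $g$ is a root monomial.

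*Proof.* Let $\|f\|_u$ be the least weight of a representation of $f$ by products of a cell outside $S$ and a monomial at $u$. It is infinite if there is no such representation. If $f$ is multiplied by an atom at the sibling of $u$, the product has norm at most $\|f\|_u$ at the parent.

Define sets $Y_u\subseteq X_u$ of strings supported in $u$, from the leaves upwards. At a leaf, $X_u$ contains both strings. At a node with children $u',u''$, put $X_u=Y_{u'}+Y_{u''}$. Let $Y_u$ consist of the $b\in X_u$ for which all $m$ cells at $u$ containing $b$ belong to $S$. By (5), $|Y_u|<L$, and so $|X_u|\le L^2$.

For $b\in X_u$, choose a pure atom $\psi^u_b$ as in (b), and put $J_uf=\sum_{b\in Y_u}f(b)\psi_b^u$. We claim that
$$\|g-J_ug\|_u\le2M^{2i}\quad\text{for every monomial }g\text{ at a node }u\text{ of height }i.\tag{7}$$

At a leaf, $g-J_ug=\sum_{b\in X_u\setminus Y_u}g(b)\psi_b^u$. Each such $b$ lies in a cell $\chi\notin S$ at $u$, and $\psi_b^u=\chi\psi_b^u$. This proves (7) for $i=0$.

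For the induction step, let $E=2M^{2i-2}$. For $b=b'+b''\in X_u$, put $\Psi_b=\psi_{b'}^{u'}\psi_{b''}^{u''}$, and let $J'f=\sum_{b\in X_u}f(b)\Psi_b$. If $f=g'g''$, with $g'$ a monomial at $u'$ and $g''$ an atom at $u''$, then
$$f-J'f=(g'-J_{u'}g')\,g''+(J_{u'}g')(g''-J_{u''}g'').$$
Thus $\|f-J'f\|_u\le LE$, and likewise with the children exchanged. By (a),
$$\|f-J'f\|_u\le MLE\tag{8}$$
whenever $f$ is a monomial at $u$, or $f=\chi\Psi_b$ for a cell $\chi$ at $u$.

If $b\in Y_u$, then $J'\psi_b^u=\Psi_b$, so (8) gives $\|\Psi_b-\psi_b^u\|_u\le MLE$. If $b\in X_u\setminus Y_u$, choose a cell $\chi\notin S$ at $u$ containing $b$. Then $J'(\chi\Psi_b)=\Psi_b$ and $\|\chi\Psi_b\|_u\le1$, so $\|\Psi_b\|_u\le MLE+1$. Now
$$g-J_ug=(g-J'g)+\sum_{b\in Y_u}g(b)(\Psi_b-\psi_b^u)+\sum_{b\in X_u\setminus Y_u}g(b)\Psi_b.$$
The norm of this sum is at most $MLE+L^2(MLE+1)\le M^2E$, which proves (7).

Finally let $u$ be the root. For each $b\in Y_u$, choose a constraint with $|C(b)|\ge1$. By (c), $f=C\psi_b^u$ is a combination of root monomials of weight at most $\ell M^d$. Since $J_uf=C(b)\psi_b^u$,
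$$\psi_b^u=\frac{C\psi_b^u-(f-J_uf)}{C(b)}.$$
Substitute this into $g=(g-J_ug)+J_ug$ and apply (7). The total weight is at most $2M^{2d}+L(1+2\ell M^{3d})\le\Gamma$. ∎

The monomials produced by Lemma IV.3 are of the same kind as the one being expanded, so the lemma can be iterated. A *word* $\gamma$ is a sequence of cells, and $\chi_\gamma$ denotes their product.

**Lemma IV.4.** Let $U$ be odd and let $\mathcal R$ be a set of fewer than $L^j$ words of length $j$. The constant $1$ is a linear combination, of weight at most $\Gamma^j$, of functions
$$\chi_\gamma g\quad(|\gamma|=j,\ \gamma\notin\mathcal R)\qquad\text{and}\qquad\chi_\gamma Cg\quad(|\gamma|<j),$$
where $g$ is a root monomial and $C$ is a constraint of $U$.

*Proof.* Call a word of length $i$ *free* if it is a prefix of fewer than $L^{j-i}$ members of $\mathcal R$. The empty word is free, and free words of length $j$ lie outside $\mathcal R$. A shorter free word $\gamma$ has fewer than $L$ one-cell extensions that are not free. Apply Lemma IV.3 with those cells as $S$ and multiply by $\chi_\gamma$. This expresses $\chi_\gamma g$ through free extensions and constraint terms, with weight at most $\Gamma$. Start from $g=1$ and repeat $j$ times. ∎

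### C. Proof of Theorem IV.1

*Step 1: the state space.* Choose $c\ge5$ with $(c-2)/(c+11)>1-\delta$, and put $j=cd$. Let $d$ be the largest integer with $\ell^{(c^2+11c)j}\le n$. Then
$$d=\Theta(\sqrt{\log n}),\qquad\ell^{(c^2+11c)j}=n^{1-o(1)}.\tag{9}$$
For a perfect matching $a$, define a vector $x^a$ with coordinates
$$x^a_{\gamma,g,e}=\chi_\gamma(a)\,g(a)\,a_e.$$
Here $|\gamma|\le j$, $g$ is a root monomial, and $e$ is an edge or the symbol $0$, with $a_0=1$. By (6), the number of coordinates is at most $2\kappa^j(3M)^{d+1}(\ell+1)\le n$ for large $d$. Pad with zeros, and let $V\subseteq\mathbb R^n$ be the span of these vectors.

Write $x_\circ$ for the coordinate given by the empty word, a constant atom $g=1$ and $e=0$. The number $\xi=\sum_{\gamma,g}\chi_\gamma(a)g(a)\in[1,n]$ is independent of $a$, and so is $\|x^a\|_2^2=\xi(1+v/2)$.

The vertex constraints vanish on perfect matchings, and a linear identity satisfied by all $x^a$ holds on $V$. Lemma IV.4 therefore gives, for $x\in V$ and $|\mathcal R|<L^j$,
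$$x_\circ^2\le\Gamma^{2j}\Big(\sum_{|\gamma|=j,\ \gamma\notin\mathcal R}\sum_gx_{\gamma,g,0}^2+\sum_{\gamma,g}\sum_{e\in\partial U}x_{\gamma,g,e}^2\Big).\tag{10}$$

*Step 2: the modes.* We use $k_0=\kappa^j$ *main* modes and two auxiliary modes, so $k=k_0+2\le n$. Put
$$\zeta=\tfrac13(1-r/2),\qquad\rho=(L/\kappa)^j\ge\ell^{-4cj},\qquad\nu=\lceil2/(\rho\zeta)\rceil.$$
Choose $\nu$ independent random bijections from the main modes to the words of length $j$, and let $\mathcal E_i$ be the set of images of mode $i$. A fixed set of at least $\zeta k_0$ modes misses a fixed set of $L^j$ words with probability at most $(1-\rho)^{\nu\zeta k_0}\le e^{-2k_0}$. There are at most $4^{k_0}$ such pairs of sets. We may thus fix the bijections so that any $\zeta k_0$ or more main modes together miss fewer than $L^j$ words.

For each main mode, define $Z_i^U\in\mathbb S^n$ by
$$x^\top Z_i^Ux=\Gamma^{2j}\Big(\frac k\zeta\sum_{\gamma\in\mathcal E_i}\sum_gx_{\gamma,g,0}^2+\sum_{\gamma,g}\sum_{e\in\partial U}x_{\gamma,g,e}^2\Big)-x_\circ^2$$
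for $x\in V$, and extend this form by orthogonal projection onto $V$.

If $\mu\in\mathcal A_r$, then $\sum_i\min\{\mu_i,1/k\}\ge3\zeta$. Hence at least $2\zeta k$ modes have $\mu_i\ge\zeta/k$. For large $n$, at least $\zeta k$ of them are main modes. Apply (10) to the set $\mathcal R$ of words that they miss. Since the main modes have total mass at most one, we obtain
$$\sum_{i\le k_0}\mu_iZ_i^U\succeq0,\qquad\sum_{i\le k_0}\mu_i\ge\zeta^2.\tag{11}$$

*Step 3: distributions close to the center.* Exactly $k_0q^{-j}$ words of length $j$ satisfy $\chi_\gamma(a)=1$. Let $\mu^a$ be uniform on the main modes $i$ for which $\mathcal E_i$ contains none of them. At most $\nu k_0q^{-j}+2$ modes are omitted. By (9) and the choice of $c$, for large $n$,
$$\|\mu^a-\hat p\|_1\le4\nu q^{-j}\le\frac{12}\zeta\,\ell^{-(c^2-2c)j}\le\frac r{n^{1-\delta}}.\tag{12}$$
With $\eta=1/(4\|x^a\|_2^2)$, direct evaluation gives
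$$\sum_{i\le k_0}\mu_i^a\,(x^a)^\top(Z_i^U+2\eta I)\,x^a=\Gamma^{2j}\xi\,G(U,a)-\tfrac12.\tag{13}$$

*Step 4: the systems.* System $U$ has $B_i=0$ in every mode, and
$$A_i=I-\varepsilon(Z_i^U+\eta I)\qquad(i\le k_0).$$
Its auxiliary modes are the cyclic coordinate shift $O_1$ and $O_2=\operatorname{diag}(-1,1,\dots,1)$. By (11), uniformly on $\mathcal A_r$,
$$I-\sum_i\mu_iA_i^\top A_i\succeq\big(2\varepsilon\eta\zeta^2-O(\varepsilon^2)\big)I.$$
For small $\varepsilon>0$, the gain $K=0$ and a large multiple $P$ of $I$ prove the first assertion.

The auxiliary modes force every Lyapunov matrix to be nearly scalar. Consider matrices $P\succ0$ with
$$\sum_i\hat p_iA_i^\top PA_i\preceq P.\tag{14}$$
As $\varepsilon\to0$, any limit point $\bar P$ of $nP/\operatorname{tr}P$ satisfies $O_1^\top\bar PO_1+O_2^\top\bar PO_2\preceq2\bar P$. The traces agree, so equality holds. Strict convexity of the Frobenius norm gives $O_l^\top\bar PO_l=\bar P$ for $l=1,2$. Thus $\bar P$ is invariant under all sign changes and cyclic shifts, so $\bar P=I$.

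By compactness, the convergence is uniform over the solutions of (14). We may therefore fix $\varepsilon$ so small that, for every $U$ and $K$, (14) implies
$$D_i(K,P)\preceq P-A_i^\top PA_i\preceq\frac{2\varepsilon\operatorname{tr}P}{n}\,(Z_i^U+2\eta I)\qquad(i\le k_0).\tag{15}$$

*Step 5: the rank bound.* Let a reformulation of size $s$ be safe at radius $r/n^{1-\delta}$ and feasible for every system. For each $U$, choose a tuple $D^U=D(K_U,P_U)$ in it. Safety implies (14), and hence (15).

By (12), the functionals $f_a(D)=\sum_i\mu_i^a(x^a)^\top D_ix^a$ are nonnegative on the reformulation. By (F1), $[f_a(D^U)]$ has psd rank at most $s+1$. Replacing each main $D_i^U$ by the right-hand side of (15) adds a positive semidefinite matrix of order $n$ per mode. This raises the psd rank by at most $kn$. After row scaling, (13) yields
$$\operatorname{rk}_{\rm psd}(G-\tau)\le s+1+kn,\qquad\tau=\frac1{2\Gamma^{2j}\xi}.$$
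Here $\log(1/\tau)=O(d^3)$ and $kn=2^{O(d^2)}$, whereas $v=\Theta(2^{d/2})$. Lemma IV.2 and (F2) give $s\ge2^{\Omega(v)}$. The second assertion follows from (9). ∎

**Remark IV.5.** The bound also holds for system-independent LMIs written directly in the synthesis variables $W=P^{-1}$ and $E_i=(A_i+B_iK)W$. Suppose that every solution satisfies $W\succ0$ and $\sum_i\mu_iE_i^\top W^{-1}E_i\preceq W$ on the smaller ball. Since
$$2W-E_i-E_i^\top\succeq W-E_i^\top W^{-1}E_i,$$
the tuples $(2W-E_i-E_i^\top)_i$ form a safe reformulation of the same size. On our systems, their main components are $\varepsilon[(Z_i^U+\eta I)W+W(Z_i^U+\eta I)]$. For small $\varepsilon$ these obey the upper bound in (15), with $\operatorname{tr}W$ in place of $\operatorname{tr}P$, and Step 5 applies.

## V. An example and sample complexity

### A. A planar example

In (3), take $n=2$, $\pi=1$, $\lambda=1.05$ and unit vectors at angles $0^\circ,45^\circ,90^\circ,135^\circ$, and omit mode $0$. The infeasibility argument of Theorem III.2 shows that (1) has no solution at $r=1$, for any gain.

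The vertices of $\mathcal A_1$ are the permutations of $(\frac34,\frac14,0,0)$. For $K=-\lambda I$, the largest eigenvalue of $\sum_i\mu_i(A_i+B_iK)^\top(A_i+B_iK)$ is
$$\frac{\lambda^2}2\Big(1+\sqrt{(\mu_1-\mu_3)^2+(\mu_2-\mu_4)^2}\Big)\le1.05^2\,\frac{4+\sqrt{10}}8<0.99.$$
Vertex enumeration is therefore feasible. Two states and four modes suffice for the separation that was not observed in [1].

### B. Comparison of sample sizes

Let $\hat p$ be the empirical distribution of $N=\lceil\theta\ln(1/\alpha)\rceil$ samples from $p$. Use the radius $r_{\rm M}(\alpha,k,N)$ of [1, (11)], which tends to $\sqrt{2/\theta}$ as $\alpha\to0$. All limits below are taken as $\alpha\to0$, with the systems fixed.

**Corollary V.1.**

1. Let $r_\star$ and $r_H$ be the suprema of the radii around $p$ at which the exact condition and (1), respectively, are feasible. Assume $0<r_\star<\infty$. The two designs have thresholds $\theta=2/r_\star^2$ and $\theta=2/r_H^2$: the probability of feasibility tends to one above the threshold and to zero below it. For $n\ge2$, the supremum of the ratio $r_\star^2/r_H^2$ over systems and distributions is exactly $n^2$.
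2. Take the family of Theorem IV.1 and uniform $p$. If $\theta>2/r^2$, then with probability tending to one the exact condition is feasible for every member. If $\theta<2n^{2-2\delta}/r^2$, then with probability tending to one no reformulation of size below $\exp(2^{c_0\sqrt{\log n}})$ is both safe for the learned ball and feasible for every member.

*Proof.* Since $\hat p\to p$ in probability, the learned ball lies between the balls of radii $\sqrt{2/\theta}\pm\epsilon$ around $p$ with probability tending to one, for every small $\epsilon>0$. Apply monotonicity under inclusion of balls, together with Theorems III.1, III.2 and IV.1. ∎

The corollary concerns designs that certify the whole learned $\ell_1$-ball. It is not an information-theoretic bound for arbitrary learning procedures.

## VI. Conclusion

The quadratic multiplier LMI loses a factor $n$ in the ambiguity radius in the worst case, and $n^2$ in the high-confidence sample size. Among system-independent reformulations of polynomial size, neither exponent can be lowered. It remains open whether the size bound of Theorem IV.1 can be raised to $\exp(n^{\Omega(1)})$, and how much can be gained for systems with a fixed stability margin.

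## Appendix

*Proof of Lemma IV.2.* We use Chebyshev damping, a device familiar from sum-of-squares certificates on the hypercube [16]. A rescaled Chebyshev polynomial $T$ of degree $b=O(\sqrt v\log(v/\tau))$ satisfies $T(0)=1$ and $|T|\le\sqrt\tau/v$ on $[1,v]$. Define $\sigma$ by
$$t\,\sigma(t)=1-\tau^{-1}(t-1)(t-\tau)T(t)^2.$$
The right-hand side vanishes at zero and is nonnegative on $[1,v]$. Hence $\sigma$ is a polynomial of degree $2b+1$ that is nonnegative on $[2,v]$. By Lukács' theorem [17, Thm. 1.21.1], such a polynomial has the form
$$\sigma(t)=(t-2)f_1(t)^2+(v-t)f_2(t)^2,\qquad\deg f_1,\deg f_2\le b.$$
Multiply the definition of $\sigma$ by $t-1$ and substitute $G$:
$$G-1=\tau^{-1}[(G-1)T(G)]^2(G-\tau)+G(G-1)(G-2)f_1(G)^2+G(G-1)(v-G)f_2(G)^2.$$

The matrices $G(G-1)$ and $G(G-1)(G-2)$ count ordered pairs and triples of distinct matching edges in $\partial U$. Also $v-G=v/2+\sum_{e\notin\partial U}a_e$. Each of these three matrices is thus a sum of $v^{O(1)}$ nonnegative rank-one matrices.

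Since $G$ has rank at most $v^2$, an entrywise polynomial in $G$ of degree at most $b+1$ has rank $v^{O(b)}$. Its entrywise square therefore has psd rank $v^{O(b)}$. Subadditivity and submultiplicativity now give $\operatorname{rk}_{\rm psd}(G-1)\le v^{O(b)}\operatorname{rk}_{\rm psd}(G-\tau)$. Adding the constant $\frac12$ raises the psd rank by at most one. ∎
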